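\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\VAR}{\mathbb{V}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\AMISE}{\mathrm{AMISE}}
\newcommand{\MISEB}{\overline{\mathrm{MISE}}}
\newcommand{\AMISEB}{\overline{\mathrm{AMISE}}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\lhat}{\widehat{\lambda}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\hh}{\mathbf{h}}

\title{A short proof of the asymptotic error expansion for\\
parallel Bayesian kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we give a short proof of the expansion, due to Miroshnikov and
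Savelev, of the weighted mean integrated squared error of a normalized product of
kernel density estimators. We write the error exactly as an average in which each
factor is replaced either by its mean or by a single kernel. The term with no
kernel gives the squared bias, the terms with one kernel give the variance, and
the others are negligible. No covariance estimates are needed, and the remainder
is bounded for finite samples.
\end{abstract}

\tableofcontents

\section{Introduction}

When a data set is too large for one machine, Bayesian inference can be
distributed. The data are split into $M$ subsets, each subset posterior $p_m$ is
sampled separately, and the samples are combined at the end. The full data
posterior is $p=p^*/\lambda$, where $p^*=p_1\cdots p_M$ and $\lambda=\int p^*$.

Neiswanger, Wang and Xing \cite{NWX} proposed to combine the samples through
\[
\phat=\phat^*/\lhat,\qquad \phat^*=\phat_1\cdots\phat_M,\qquad \lhat=\int\phat^*,
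\]
where $\phat_m$ is a kernel estimator of $p_m$ with sample size $N_m$ and
bandwidth $h_m$. They bounded the bias and the variance of $\phat^*$. To choose
the bandwidths one also needs the leading constants in the error.

For $M=1$ the expansion of the mean integrated squared error ($\MISE$) belongs to
the classical theory of Rosenblatt \cite{R}, Parzen \cite{P} and Epanechnikov
\cite{E}; for exact formulas see Marron and Wand \cite{MW}. The case $M>1$ was
treated by Miroshnikov and Savelev \cite{MS}. Since $1/\lhat$ need not have finite
moments, they measure the error of $\phat$ by
\begin{equation}\label{miseb}
\MISEB[p,\phat]=\EXP\bigg[\Big(\frac{\lhat}{\lambda}\Big)^2\int(\phat-p)^2\bigg].
\end{equation}
Their main result, \cite[Theorem 4.6]{MS}, identifies the leading part of
\eqref{miseb}. Its proof rests on seven lemmas: bias and variance expansions for
one factor, the two corresponding expansions for the product, and three lemmas
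that control the covariance of $\phat^*(x)$ and $\phat^*(y)$ through the
autocorrelation of the kernel. The functional is then split into three parts,
which are expanded in turn. We know of no other proof. Kotsiopoulos, Miroshnikov
and Conlon \cite{KMC} use the same splitting to get upper bounds for logspline
estimators, and the recent work of Carlotti, Liu and Yao \cite{CLY} on products of
densities concerns a different estimator.

In the present article we prove the expansion from one observation. A kernel
estimator built from $N$ samples has the same second moments as a much simpler
random function: \emph{a single kernel with probability $1/N$, and the mean of
that kernel otherwise}. This passes to independent products, and \eqref{miseb}
depends only on the second moments of $\phat^*$. So it is enough to evaluate the
error on products of means and single kernels. These are nonnegative, and crude
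bounds suffice for all but the leading terms. In particular, a kernel of width $h$
has squared $L^2$ norm of order $1/h$ but integral one, which is why the
randomness of $\lhat$ does not enter the leading part. Thus one identity and one
short estimate replace both variance expansions and all three covariance lemmas.

The result is Theorem \ref{main}. It is \cite[Theorem 4.6]{MS} with a rate for
the remainder and with one misprinted constant corrected; see Remark
\ref{misprint}. The same lemmas give the expansion for $\phat^*$ in
\cite[Theorem 3.3]{MS}.

The ingredients are classical. Our identity is the sorting of pairs of index
tuples by their coincidences, which Hoeffding \cite{H} used for the variance of a
$U$-statistic; for the setting of several samples see Lehmann \cite{L} and Kuntz,
Crucinio and Johansen \cite{KCJ}. Its one-factor case also occurs in the proof of
\cite[Lemma 6.4]{MS}, where it is centered and expanded before the factors are
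multiplied. The Taylor expansion of the bias is the usual one, and the
cancellation of $\lhat$ in \eqref{miseb} is taken from \cite{MS}. Our contribution
is to keep the identity exact and uncentered and to apply it to the whole
functional at once.

We proceed in the following order. Section \ref{sec:hyp} lists the hypotheses.
Section \ref{sec:star} contains the identity, the estimates of its terms and the
expansion for $\phat^*$. Section \ref{sec:norm} contains the main theorem, and
Section \ref{sec:ex} evaluates it for normal densities.

\section{Notation and hypotheses}\label{sec:hyp}

The hypotheses are those of \cite{MS}, with the same numbers. The integer
$M\geq1$ is fixed, and integrals without limits are over $\RR$.

\begin{enumerate}
\item[\textbf{(H1)}] $p_1,\dots,p_M$ are probability densities on $\RR$ whose
product $p^*$ has integral $\lambda>0$. We put $c=1/\lambda$ and $p=cp^*$.

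\item[\textbf{(H2)}] The samples $X_i^m\sim p_m$, $1\le i\le N_m$, $1\le m\le M$,
are independent, and
\[
\phat_m(x)=\frac1{N_mh_m}\sum_{i=1}^{N_m}K\Big(\frac{x-X_i^m}{h_m}\Big),
\qquad h_m>0 .
\]

\item[\textbf{(H3)}] $K$ is a bounded probability density with $\int tK(t)\,dt=0$.

\item[\textbf{(H4)}] The moments $k_s=\int|t|^sK(t)\,dt$ are finite for
$s=0,1,2,3$.

\item[\textbf{(H5)}] Each $p_m$ is of class $C^3$, and $p_m,p_m',p_m'',p_m'''$ are
bounded.

\item[\textbf{(H6)}] The functions $p_m,p_m',p_m'',p_m'''$ are integrable.

\item[\textbf{(H7)}] The vectors $\NN=(N_m)$ and $\hh=(h_m)$ depend on
$n\to\infty$, with $N_m\asymp n$ and $h_m\asymp n^{-\alpha_0}$ for some
$\alpha_0\in(0,1)$.
\end{enumerate}

Here $\asymp$ means that the ratio lies between two positive constants. The small
parameters are
\[
h=\|\hh\|\quad\text{(Euclidean norm)},\qquad \delta=\sum_{m=1}^M\frac1{N_mh_m}.
\]
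Throughout we assume (H1)--(H6) and $h,\delta\le1$. The constants $C$, and those
implied by $O(\cdot)$, depend only on $K$ and $p_1,\dots,p_M$. Hypothesis (H7)
will be used only through its consequence
\begin{equation}\label{rates}
h\to0,\qquad \delta\asymp(\|\NN\|\|\hh\|)^{-1}\to0 .
\end{equation}
The leading terms are written with $R(K)=\int K^2$ and the functions
\[
q_m=\prod_{j\ne m}p_j,\qquad
b=\frac{k_2}2\sum_{m=1}^Mh_m^2\,p_m''\,q_m,\qquad B=cb,\qquad
V=\sum_{m=1}^M\frac{p_m\,q_m^2}{N_mh_m}.
\]
We also use the translation invariant norm $\|f\|_*=\max(\|f\|_1,\|f\|_\infty)$,
which satisfies $\|fg\|_*\le\|f\|_*\|g\|_*$ and $\|f\|_2\le\|f\|_*$.

\section{Asymptotic analysis of the product $\phat^*$}\label{sec:star}

\subsection{Mixture formula}

Denote a single kernel and its mean by
\[
\kappa_m(x)=\frac1{h_m}K\Big(\frac{x-X_1^m}{h_m}\Big),\qquad
\mu_m(x)=\EXP\kappa_m(x)=\int K(t)\,p_m(x-h_mt)\,dt .
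\]
Both are probability densities, with $\kappa_m\le C/h_m$ and $\mu_m\le C$. For
$S\subseteq\{1,\dots,M\}$ put
\[
F_S=\prod_{m\in S}\kappa_m\prod_{m\notin S}\mu_m,\qquad
\pi_S=\prod_{m\in S}\frac1{N_m}\prod_{m\notin S}\Big(1-\frac1{N_m}\Big).
\]
By independence, $\EXP F_S=\EXP\phat^*=F_\emptyset$. Since
$\sum_m1/N_m\le h\delta$, we have
\begin{equation}\label{weights}
1-h\delta\le\pi_\emptyset\le N_m\pi_{\{m\}}\le1 .
\end{equation}

\begin{lemma}[\textbf{mixture formula}]\label{mix}
For all $x,y\in\RR$,
\[
\EXP\big[\phat^*(x)\phat^*(y)\big]=\sum_S\pi_S\,\EXP\big[F_S(x)F_S(y)\big].
\]
\end{lemma}

\begin{proof}
Of the $N_m^2$ terms in $\phat_m(x)\phat_m(y)$, exactly $N_m$ use the same sample
twice, and the others use two independent samples. Hence
\[
\EXP\big[\phat_m(x)\phat_m(y)\big]
=\frac1{N_m}\,\EXP\big[\kappa_m(x)\kappa_m(y)\big]
+\Big(1-\frac1{N_m}\Big)\mu_m(x)\mu_m(y).
\]
Multiply over $m$ and use independence.
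\end{proof}

\subsection{Bias term}

\begin{lemma}[\textbf{no kernel}]\label{bias}
We have $F_\emptyset=p^*+b+r$, where $\|b\|_*\le Ch^2$ and $\|r\|_*\le Ch^3$.
\end{lemma}

\begin{proof}
By Taylor's formula and (H3), $\mu_m=p_m+\frac12k_2h_m^2p_m''+r_m$, where
\[
r_m(x)=-\frac{h_m^3}2\int\!\!\int_0^1t^3K(t)(1-u)^2\,p_m'''(x-uh_mt)\,du\,dt,
\qquad \|r_m\|_*\le\frac{k_3h_m^3}6\|p_m'''\|_* .
\]
Multiply these $M$ expansions. The terms of order $0$ and $2$ in the bandwidths
add up to $p^*$ and $b$, and all others have order at least $3$. The bounds follow
because $\|\cdot\|_*$ is submultiplicative.
\end{proof}

\subsection{Variance terms}

\begin{lemma}[\textbf{at least one kernel}]\label{var}
We have
\[
\sum_{S\ne\emptyset}\pi_S\,\EXP\Big(\int F_S\Big)^2=O(h\delta),\qquad
\sum_{S\ne\emptyset}\pi_S\,\EXP\int F_S^2=R(K)\int V+O(h\delta+\delta^2).
\]
\end{lemma}

\begin{proof}
Let $S\neq\emptyset$ and $H_S=\prod_{m\in S}h_m$. Bounding every factor by its
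supremum gives $0\le F_S\le C/H_S$. Integrating one factor $\kappa_m$ and bounding
the others gives $\int F_S\le Ch/H_S$. Since $\EXP\int F_S=\int F_\emptyset\le C$
and $\pi_S/H_S\le\delta^{|S|}$, it follows that
\[
\pi_S\,\EXP\Big(\int F_S\Big)^2\le Ch\delta^{|S|},\qquad
\pi_S\,\EXP\int F_S^2\le C\delta^{|S|}.
\]
This proves the first claim, and shows that the sets with $|S|\ge2$ contribute
$O(\delta^2)$ to the second sum.

For $S=\{m\}$, condition on $X_1^m=y$ and substitute $x=y+h_mt$:
\[
h_m\,\EXP\int F_{\{m\}}^2
=\iint p_m(y)K^2(t)\prod_{j\ne m}\mu_j^2(y+h_mt)\,dt\,dy
=R(K)\int p_mq_m^2+O(h).
\]
The last equality holds because $\mu_j,p_j\le C$,
$|\mu_j(y+h_mt)-p_j(y)|\le\|p_j'\|_\infty(|t|+k_1)h$, and
$\int(|t|+k_1)K^2(t)\,dt<\infty$. By \eqref{weights},
$\pi_{\{m\}}/h_m=(1+O(h))/(N_mh_m)$. Multiply by this number and sum over $m$.
\end{proof}

\subsection{$\AMISE$ formula}

The lemmas already give \cite[Theorem 3.3]{MS}. We record it here, although the
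main theorem does not depend on it.

\begin{theorem}\label{star}
Assume \textup{(H1)--(H6)} and $h,\delta\le1$. Then
\[
\EXP\int(\phat^*-p^*)^2=\int b^2+R(K)\int V+O(h^5+h\delta+\delta^2).
\]
Under \textup{(H7)} the remainder is $o\big(\|\hh\|^4+(\|\NN\|\|\hh\|)^{-1}\big)$.
\end{theorem}

\begin{proof}
Since $\EXP\phat^*=F_\emptyset$, Lemma \ref{mix} with $x=y$ shows that the left
side equals
\[
\int(F_\emptyset-p^*)^2+\sum_{S\ne\emptyset}\pi_S\,\EXP\int F_S^2
-(1-\pi_\emptyset)\int F_\emptyset^2 .
\]
Apply Lemma \ref{bias}, Lemma \ref{var} and \eqref{weights} to the three terms.
The last assertion follows from \eqref{rates}.
\end{proof}

\section{Asymptotic analysis of the density estimator $\phat$}\label{sec:norm}

\subsection{Normalizing constant}

For $\|f\|_*<\infty$ put $Tf=f-p\int f$ and
\begin{equation}\label{Q}
Q(f)=\|Tf\|_2^2=\int f^2+\Big(\int f\Big)^2\int p^2-2\iint f(y)f(x)p(x)\,dx\,dy .
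\end{equation}
The map $T$ is linear, $Tp^*=0$, and $\|Tf\|_2\le C\|f\|_*$. Since
$\lhat(\phat-p)=T\phat^*$, definition \eqref{miseb} reads
\begin{equation}\label{quad}
\MISEB[p,\phat]=c^2\,\EXP\,Q(\phat^*).
\end{equation}
If $\lhat=0$, then $\phat$ is undefined and we take the weighted error in
\eqref{miseb} to be zero. In that case $\phat^*=0$ almost everywhere, so
\eqref{quad} is unaffected.

\subsection{$\AMISEB$ formula}

\begin{theorem}\label{main}
Assume \textup{(H1)--(H6)} and $h,\delta\le1$. Then
$\MISEB[p,\phat]=\AMISEB[p,\phat]+\mathcal E$, where
\begin{equation}\label{amiseb}
\AMISEB[p,\phat]=\int B^2+\Big(\int B\Big)^2\int p^2
-2\iint B(y)B(x)p(x)\,dx\,dy+c^2R(K)\int V
\end{equation}
and $|\mathcal E|\le C(h^5+h\delta+\delta^2)$. In particular, under
\textup{(H7)},
\[
\mathcal E=o\Big(\|\hh\|^4+\frac1{\|\NN\|\|\hh\|}\Big).
\]
\end{theorem}

\begin{proof}
Up to a constant factor, each term of \eqref{Q} is the integral of $f(x)f(y)$
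against a fixed positive measure on $\RR^2$. The functions $\phat^*$ and $F_S$ are
nonnegative and have deterministically bounded norms $\|\cdot\|_*$. So Lemma
\ref{mix} and Tonelli's theorem give
\[
\EXP\,Q(\phat^*)=\pi_\emptyset\,Q(F_\emptyset)
+\sum_{S\ne\emptyset}\pi_S\,\EXP\,Q(F_S).
\]
By Lemma \ref{bias}, the properties of $T$ and \eqref{weights},
\[
\pi_\emptyset\,Q(F_\emptyset)=(1+O(h))\,\|Tb+Tr\|_2^2=Q(b)+O(h^5).
\]
As $p$ is bounded, \eqref{Q} gives $|Q(f)-\int f^2|\le C(\int f)^2$ for $f\ge0$.
Hence, by Lemma \ref{var},
\[
\sum_{S\ne\emptyset}\pi_S\,\EXP\,Q(F_S)=R(K)\int V+O(h\delta+\delta^2).
\]
Add the last two displays and multiply by $c^2$. Since $c^2Q(b)=Q(B)$, this gives
\eqref{amiseb} and the bound on $\mathcal E$. That bound is at most
$C(h+\delta)(h^4+\delta)$, so the last assertion follows from \eqref{rates}.
\end{proof}

\begin{remark}\label{misprint}
In the arXiv statement of \cite[Theorem 4.6]{MS}, the last term of \eqref{amiseb}
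is printed without the factor $c^2$. This is a misprint: the factor is present in
the final display of the proof there and in the optimal bandwidth of
\cite[Section 5.1]{MS}. The two versions differ by $(c^2-1)R(K)\int V$. We have
$\int V\asymp\delta$, because $\int p_mq_m^2\ge(\int p_mq_m)^2=\lambda^2$. Under
(H7), $\delta=o(h^4)$ exactly when $\alpha_0<1/5$. Thus Theorem \ref{main} implies
the printed version if $c=1$ or $\alpha_0<1/5$, and shows that the factor is
necessary in all other cases.
\end{remark}

\begin{remark}
The variance bound for $\lhat$, which \cite{MS} also uses to compare $\MISEB$ with
$\MISE$ on events of probability tending to one, comes as a by-product. Integrating
Lemma \ref{mix} in $x$ and $y$ and using Lemma \ref{var}, we get
\[
\VAR[\lhat]=\sum_S\pi_S\,\EXP\Big(\int F_S\Big)^2-\Big(\int F_\emptyset\Big)^2
\le Ch\delta .
\]
Under (H7) this is $O(1/\|\NN\|)$, as in \cite[Lemma 4.2]{MS}.
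\end{remark}

\section{Example}\label{sec:ex}

As a check on the constants, let $K$ and all $p_m$ be the standard normal density,
and let $N_m=n$ and $h_m=\eta$ for every $m$. Then $p$ is normal with mean $0$ and
variance $1/M$, and
\[
c^2=M(2\pi)^{M-1},\qquad TB(x)=\frac{\eta^2}2(Mx^2-1)\,p(x),\qquad
\int V=\frac{M(2\pi)^{1-M}}{n\eta\sqrt{2M-1}} .
\]
With $R(K)=1/(2\sqrt\pi)$, formula \eqref{amiseb} becomes
\[
\AMISEB[p,\phat]=\frac{3\sqrt M}{32\sqrt\pi}\,\eta^4
+\frac{M^2}{2\sqrt{\pi(2M-1)}}\,\frac1{n\eta}.
\]
Its minimizer is
\[
\eta=\Big(\frac{16M^3}{9(2M-1)}\Big)^{1/10}n^{-1/5},
\]
which is the bandwidth found in \cite[Section 5.2]{MS}.

\end{document}
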